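\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\g}{\mathbf{g}}

\begin{document}
\title{A Short Proof of the Inclusion Theorem for Dynamic Network Formation with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can ignorance about one's partners rule out a network that informed agents would build? Song and van der Schaar answer this question for myopic agents in the connections model, who learn each other's types by becoming connected. If the expected value of a stranger is below the cost of a link, no link ever forms. Otherwise, every network that can emerge (and be stable) under complete information can also do so under incomplete information. We give a shorter proof of this theorem. When the expected value covers the cost, there is \textit{one} opening sequence of meetings after which the incomplete information process copies the complete information process along \textit{every} continuation. Both inclusions follow at once.
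\end{abstract}

\section{Introduction}

Which networks remain possible when agents must \textit{learn} the value of their partners? Song and van der Schaar \cite{SS} study myopic agents who meet in pairs, pay for their links, and benefit from everyone they reach. An agent evaluates another by the prior until the two become connected. The main result of \cite{SS}, Theorem 1, says that the outcome turns on whether the prior mean value of an agent covers the cost of a link. If it does not, the network stays empty. If it does, incomplete information preserves all the networks that can emerge under complete information, and all those that can emerge and be stable.

We prove this theorem, under its original assumptions, from one observation. Call an agent \textit{low-value} if a link to him alone is worth less than it costs. When the prior mean covers the cost, the only information needed to behave as under complete information is \textit{who the low-value agents are}, provided that it arrives while they are still isolated. This can be arranged at the outset. Let each pair with a low-value member meet twice in a row, so that they link and then separate. The network is now empty again, and nobody will ever accept a low-value agent. The other agents are still strangers to each other, but they link across components whether or not they are informed, and within a component they are informed anyway. From this point on, the two processes agree.

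\section{Literature Review}

The payoffs come from the connections model of Jackson and Wolinsky \cite{JW}, and the dynamics from Watts \cite{Watts} and Jackson and Watts \cite{JWa}. The incomplete information model and the inclusion theorem are due to Song and van der Schaar \cite{SS}.\footnote{Statement numbers and comparisons refer to the preprint of November 2013. We have not compared our argument with the text of the journal version.} Zhang and Carver \cite{ZC} restate the inclusions without proof for a model with type-dependent costs, referring to the argument in \cite{SS}. We do not treat their model, nor the foresighted agents of \cite{SS2}.

The only earlier proof we know is the original one. It constructs a path for each target network, in two stages. For emergence, it deletes the idle periods from a complete information path and compares the remaining decisions. For stability, it appends meetings between components until information is complete, and argues that these meetings restore the target. Each stage treats the empty network separately. By contrast, our construction does not depend on the target, leaves the complete information path unedited, and needs no second stage.

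Our ingredients do appear in \cite{SS}. Selecting a pair twice to reveal types is used there in the proofs of Theorem 1 and Lemma 2. The proof of Proposition 2 there uses that low-value agents stay isolated under complete information, as Watts \cite{Watts} observed for homogeneous agents. It also notes that the two processes coincide if the prior mean covers the cost and there are no low-value agents. What we add is to make the double selections \textit{first}, and \textit{only} for pairs with a low-value member, so that the processes coincide afterwards for every type vector. No result from these papers is used in our proofs.

Section 3 recalls the model, and Section 4 states and proves the theorem. Section 5 considers other updating rules. Section 6 concludes.

\section{Model}

The model is that of \cite{SS}.

\subsection{Networks with Incomplete Information}

There are $N\geq 2$ agents. Their private types $\kappa=(k_1,\dots,k_N)$ are drawn i.i.d.\ from a prior $H$ on an arbitrary set $X$. Agent $j$ has value $f(k_j)>0$, and we write $\mu=\int_X f\,dH$ for the prior mean.

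A \textit{network} $\g$ is a set of undirected links $ij$. Two agents are \textit{connected} if a path of links joins them, and $d_{ij}$ is the length of a shortest such path. An agent without links is a \textit{singleton}. Given a link cost $c>0$ and a decay factor $\delta\in[0,1]$, with $0^0=1$, agent $i$ receives
\[
u_i(\g)=\sum_{j\neq i\text{ connected to }i}\delta^{d_{ij}-1}f(k_j)\;-\;c\cdot\#\{j:ij\in\g\}.
\]
Agent $j$ is \textbf{low-value} if $f(k_j)<c$.

\subsection{Dynamic Network Formation Game}

The network is initially empty. In each period one pair is selected, uniformly and independently of the past. The two agents observe each other's components and decide simultaneously whether to consent to the link between them. That link is present at the end of the period if and only if both consent, and no other link changes. Agents care only about the current period.

Under \textit{complete information}, everyone knows $\kappa$. Under \textit{incomplete information}, beliefs follow the \textit{simple updating rule}: agents who are or have been connected know each other's types, and all other pairs, whom we call \textit{strangers}, evaluate each other by the prior.

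\section{Analysis}

\subsection{Stable Optimistic Equilibrium and Stable Network}

When $ij$ is selected in network $\g$, agent $i$'s \textit{gain} is $u_i(\g+ij)-u_i(\g-ij)$, his payoff with the link minus his payoff without it. The solution concept of \cite{SS}, \textit{stable optimistic equilibrium}, requires mutual best responses in which an agent consents whenever his expected gain is non-negative. An agent with a negative expected gain does better to refuse than to have the link. Hence \textit{the link is present at the end of the period if and only if both expected gains are non-negative}.

Fix $\kappa$. A \textit{selection path} $\gamma$ is a finite sequence of pairs, and $\gamma\gamma'$ denotes $\gamma$ followed by $\gamma'$. Let $\g_C(\gamma)$ and $\g_{IC}(\gamma)$ be the networks produced by $\gamma$ under complete and incomplete information. For $r\in\{C,IC\}$, define:
\begin{itemize}
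\item[1.] $G_r(\kappa)$, the networks that \textit{can emerge}. These are the networks $\g_r(\gamma)$ for some $\gamma$.
\item[2.] $G_r^*(\kappa)$, the networks that \textit{can emerge and be stable}. These are the networks $\g$ for which some $\gamma$ satisfies $\g_r(\gamma)=\g$ and $\g_r(\gamma\gamma')=\g$ for every $\gamma'$. In this case we say that the process \textit{converges to} $\g$ along $\gamma$.
\end{itemize}

\subsection{Contrast with Complete Information}

The following is Theorem 1 of \cite{SS}, strengthened by the identity (\ref{eq:copy}).

\begin{thm}\label{thm:main}
For any $\kappa$:
\begin{itemize}
\item[1.] If $\mu<c$, then $G_{IC}(\kappa)=G^*_{IC}(\kappa)=\{\varnothing\}$.
\item[2.] If $\mu\geq c$, there is a selection path $\rho$, possibly of length zero, such that
\begin{equation}\label{eq:copy}
\g_{IC}(\rho\gamma)=\g_C(\gamma)\qquad\text{for every selection path }\gamma.
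\end{equation}
Consequently, $G_{IC}(\kappa)\supseteq G_C(\kappa)$ and $G^*_{IC}(\kappa)\supseteq G^*_C(\kappa)$.
\end{itemize}
\end{thm}

\begin{proof}
When two singletons meet as strangers, each expects the gain $\mu-c$. If $\mu<c$, therefore, no link ever forms and nothing is ever learned, which proves part 1.

Assume $\mu\geq c$. Let $\rho$ go through the pairs that contain a low-value agent, selecting each twice in a row. Each such pair first meets as strangers in the empty network, and links. In the next period the partner of a low-value member knows that the link is worth less than $c$, and severs it. After $\rho$ the network is thus empty, and
\begin{equation}\tag{$*$}
\text{every low-value agent is a singleton whose type is known to all.}
\end{equation}
The complete information process also starts from the empty network and satisfies $(*)$. Suppose now that the two processes have the same network, that both satisfy $(*)$, and that $ij$ is selected.
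\begin{itemize}
\item[a.] \textit{One of the two, say $j$, is low-value.} By $(*)$, agent $i$ knows that his gain is $f(k_j)-c<0$. The link forms in neither process.
\item[b.] \textit{Neither is low-value, and they are connected.} Their gains depend only on types in their common component, which they know. The outcome is the same in both processes.
\item[c.] \textit{Neither is low-value, and they are not connected.} Indirect benefits are non-negative, so $i$'s gain is at least $f(k_j)-c$. His expected gain is then at least $f(k_j)-c\geq 0$ if he knows $k_j$, and at least $\mu-c\geq0$ if he does not. The same holds for $j$, so the link forms in both processes.
\end{itemize}
In each case the networks still agree and $(*)$ still holds. Induction on the length of $\gamma$ gives (\ref{eq:copy}), and with it the first inclusion. For the second, if $\g_C(\gamma\gamma')=\g$ for every $\gamma'$, then $\g_{IC}(\rho\gamma\gamma')=\g$ for every $\gamma'$ by (\ref{eq:copy}).
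\end{proof}

Stability needs no separate construction because it is a statement about all continuations of a path, and (\ref{eq:copy}) covers all continuations. Nor does $\rho$ have to make information complete. What matters is that the low-value agents are both \textit{known} and \textit{isolated}, as the next example shows.

\begin{exmp}
Let $N=3$, $c=1$ and $\delta=1/2$. An agent has value $2$ with probability $3/7$ and value $1/4$ otherwise, so that $\mu=1$. Suppose that agents $1$ and $2$ have value $2$ and agent $3$ has value $1/4$. We may take $\rho=(13,13,23,23)$. After $\rho$, agents $1$ and $2$ are still strangers. They nevertheless link when they first meet, and both refuse agent $3$ forever, exactly as under complete information.

Now omit the last period of $\rho$. Agent $3$ is known to all, but the network is $\{23\}$. If $13$ is selected, agent $1$ expects the gain $\frac14+\frac12\mu-1=-\frac14$ and refuses. With complete information in the same network, the gains of agents $1$ and $3$ would be $\frac14$ and $1$, and they would link.
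\end{exmp}

Thus $\mu\geq c$ does not by itself ensure that uninformed agents form every link that informed agents would form. The original proof uses such a comparison, and it is valid there because low-value agents are singletons in every network reached under complete information.

Identity (\ref{eq:copy}) also gives some information beyond the inclusions. For fixed $\kappa$, let $P_C(\g)$ and $P_{IC}(\g)$ be the probabilities that the two processes converge to $\g$.

\begin{prop}\label{prop:prob}
Assume that $\mu\geq c$, and let $m$ be the number of pairs that contain a low-value agent. Then:
\begin{itemize}
\item[1.] $P_{IC}(\g)\geq\binom{N}{2}^{-2m}P_C(\g)$ for every network $\g$.
\item[2.] $G_{IC}(\kappa)=G_C(\kappa)$ if and only if there is no low-value agent.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

\section{Alternative Updating Rules}

The proof makes little use of the prior. Agents may hold different beliefs about strangers, and may revise them, as long as they remain optimistic enough.

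\begin{prop}\label{prop:rule}
Suppose that a selected link is present at the end of the period if and only if both expected gains are non-negative. Let beliefs be determined by any rule under which, along every selection path:
\begin{itemize}
\item[1.] agents who are or have been connected know each other's types; and
\item[2.] every agent assigns every stranger an expected value of at least $c$.
\end{itemize}
Then (\ref{eq:copy}) and both inclusions of Theorem \ref{thm:main} hold, with the same $\rho$.
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

The second condition can fail under the rule that \cite{SS} calls Bayesian learning by formation history, where seeing a stranger lose links lowers his expected value. We make no claim about that rule.

\section{Conclusion and Future Research}

Under the simple updating rule, and when the prior mean covers the cost of a link, one opening sequence of meetings turns the incomplete information process into a copy of the complete information process. This accounts for both inclusions of Song and van der Schaar. The argument relies on all agents agreeing about who is low-value. A natural next question is whether a similar opening exists when values or costs depend on both members of a pair.

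\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Proposition \ref{prop:prob}]
1: The path $\rho$ has length $2m$, so the first $2m$ selections equal $\rho$ with probability $\binom{N}{2}^{-2m}$. The later selections are independent of these, and are distributed as a fresh sequence of selections. With probability $P_C(\g)$ they have an initial segment $\gamma$ along which the complete information process converges to $\g$. By (\ref{eq:copy}), the incomplete information process then converges to $\g$ along $\rho\gamma$.

2: If there is no low-value agent, then $\rho$ has length zero and (\ref{eq:copy}) gives equality. If $j$ is low-value and $i\neq j$, selecting $ij$ in the first period shows that $\{ij\}\in G_{IC}(\kappa)$. Since $(*)$ holds at all times under complete information, $\{ij\}\notin G_C(\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
The proof of part 2 of Theorem \ref{thm:main} uses beliefs about strangers in two places: at the first selection of each pair in $\rho$, and in case c. Both times it needs only that a stranger's expected value is at least $c$, which is condition 2. Every other step uses only that agents know the types of those with whom they are or have been connected, which is condition 1.
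\end{proof}

\begin{thebibliography}{9}
\bibitem{JWa} M.~O. Jackson and A. Watts. The evolution of social and economic networks. \textit{Journal of Economic Theory} 106 (2002), 265--295.

\bibitem{JW} M.~O. Jackson and A. Wolinsky. A strategic model of social and economic networks. \textit{Journal of Economic Theory} 71 (1996), 44--74.

\bibitem{SS} Y. Song and M. van der Schaar. Dynamic network formation with incomplete information. arXiv preprint, version dated November 20, 2013. Journal version: \textit{Economic Theory} 59 (2015), doi:10.1007/s00199-015-0858-y.

\bibitem{SS2} Y. Song and M. van der Schaar. Dynamic network formation with foresighted agents. arXiv:1509.00126 (2015).

\bibitem{Watts} A. Watts. A dynamic model of network formation. \textit{Games and Economic Behavior} 34 (2001), 331--341.

\bibitem{ZC} D.~K. Zhang and A. Carver. The impact of incomplete information on network formation with heterogeneous agents. arXiv:2105.05072 (2021).
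\end{thebibliography}

\end{document}
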